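# Length Generalization in Hidden Markov Models and Linear Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a sequence model trained on strings of length $L$ can be at a larger length $n$. We consider hidden Markov models (HMMs) and linear recurrences whose transition matrix depends on the input. For these models, exact agreement on short strings is known to imply agreement on all strings. We prove a stable version of this fact that needs no rank, separation or mixing condition. Two $d$-dimensional recurrences with bounded outputs that are $\delta$-close up to length $L\ge 2d-1$ are $O((n/L)^{2d-1}\delta)$-close at length $n$. For two $k$-state HMMs, the total variation distance at length $n$ is $O((n/L)^{2k-3/2})$ times the Hellinger distance at length $L\ge 2k-1$. The constants depend only on $d$ or $k$, and the exponents and length thresholds are optimal. For fixed $k$ and alphabet, it follows that $\tilde\Theta((n/L)^{4k-3}/\varepsilon^2)$ training strings are necessary and sufficient to learn an HMM to accuracy $\varepsilon$ at length $n$.

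## 1 Introduction

Many sequence models keep a state vector and multiply it, at each step, by a matrix selected by the current symbol. Examples include HMMs, weighted automata, second-order linear recurrent networks [20], and the recurrences inside selective state-space models [8]. Such models are often trained on short strings and then run on much longer ones. The classical justification is that two $d$-dimensional models which agree on all strings of length at most $2d-1$ agree everywhere [18, 23]. Training, however, only produces approximate agreement. The usual perturbation analysis divides by the smallest singular value of a Hankel or emission matrix, and this value can be arbitrarily small even with two states.

In this paper, we determine the worst-case cost of extrapolation. We show that the error at length $n$ is at most the training error times a power of $n/L$, uniformly over all models of a given dimension, and we find the exact power.

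**Our Contribution.** The first contribution is a pair of extrapolation inequalities. Theorem 1 covers every linear recurrence whose output does not grow exponentially, in worst-case, mean-square and total variation error. Theorem 2 shows that for HMMs the exponent drops by exactly one half when the training error is measured by the Hellinger distance, which cross-entropy training controls. Both inequalities apply to any fitted model of the stated dimension, however it was found.

The second contribution is statistical. Theorem 3 gives the minimax error for learning at length $n$ from $N$ examples of length at most $L$. For fixed dimension and alphabet, the upper and lower bounds differ by a logarithmic factor. The lower bounds hold for all learners, including improper ones.

The third contribution is the method. We never estimate parameters or invert a matrix. We follow a sequence of seminorms on the state space and show that their restrictions to a chain of subspaces obey a triangular recursion with unit diagonal. All singular values cancel from this recursion.

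**Related Work.** Spectral methods [10] learn the length-$n$ law of an HMM from triples of observations, with an error polynomial in the inverse singular values. Longer windows extend this to generic overcomplete models [11]. Filter forgetting turns parameter error into uniform filtering error [6], but parameter recovery again uses rank conditions. Short windows always give a small average next-symbol loss [24]. That guarantee has a floor of order $(\log k)/L$ regardless of the sample size.

Two earlier results without condition numbers are closest to ours. Turán's lemma [17, 25] bounds the growth of an exponential sum by its values on a short interval. It is the one-letter case of Theorem 1. Its proof uses the characteristic polynomial of a single matrix and does not cover products of noncommuting matrices. Abraham, Gassiat and Naulet [1] compare long and short marginals for two-state HMMs that are close to independent and have emission probabilities bounded below. To our knowledge, the optimal rate for general HMMs or weighted automata was not known. Table 1 summarizes the comparison.

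Length generalization has also been studied for finite automata with noiseless labels [4], for time-invariant linear systems [5, 16], and for transformers [9, 12]. The bounds for weighted automata in [2] assume that training and test strings have the same distribution.

Our proofs borrow several tools. Norms adapted to a family of matrices go back to Rota and Strang [22], and Bochi [3] compared them with Euclidean norms to obtain dimension-dependent inequalities. Polynomial growth of marginally stable products is known with constants that depend on the family [19]. Uniformity of those constants is discussed in [7]. Our lower bounds use moment matching, as in the theory of mixtures [21, 26].

| Work | Models | Conditions | Error at length $n$ |
|---|---|---|---|
| [18, 23] | All linear recurrences | $\delta=0$ | $0$ |
| [17, 25] | One transition matrix | No exponential growth | $(n/L)^{2d-1}\delta$ |
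| [10] | HMMs | Singular values at least $\sigma$ | $n\,\mathrm{poly}(1/\sigma)/\sqrt N$ |
| [1] | Two-state HMMs | Near independence, positivity | $\sqrt n\,\delta$ |
| This paper | All linear recurrences | No exponential growth | $(n/L)^{2d-1}\delta$, optimal |
| This paper | All HMMs | None | $(n/L)^{2k-3/2}/\sqrt N$, optimal |

*Table 1: Here $\delta$ is the error on short strings. Logarithms and factors depending on the dimension and alphabet are omitted.*

## 2 Learning from Short Strings

### 2.1 Problem Formulation

Let $\mathcal Y$ be an alphabet with $\ell\ge2$ letters. A *linear recurrence of dimension $d$* is a function on strings of the form
$$f(w)=\alpha A_w\beta,\qquad A_w=A_{y_1}\cdots A_{y_t}\quad\text{for } w=y_1\cdots y_t .$$
Here $\alpha$ is a row vector, $\beta$ is a column vector, and the $A_y$ are real $d\times d$ matrices. Affine updates are covered by adding one coordinate. By taking direct sums, the difference of recurrences of dimensions $d$ and $d'$ has dimension $D=d+d'$.

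Fix $p\in[1,\infty]$ and letter weights $\mu(y)\ge0$, and put $\mu(w)=\prod_i\mu(y_i)$. For a function $g$ on strings, define
$$e_t(g)=\Big(\sum_{|w|=t}\mu(w)|g(w)|^p\Big)^{1/p},\qquad R_n(g)=\Big(\frac1{n+1}\sum_{t=0}^ne_t(g)^2\Big)^{1/2}.$$
For $p=\infty$ we set $e_t(g)=\max_{|w|=t}|g(w)|$. We apply these definitions to the difference $g$ between the target and the fitted model, and we impose one condition on it.

**Assumption 1.** $\limsup_{t\to\infty}e_t(g)^{1/t}\le1$.

No polynomial bound on $e_t(g)$ can hold without this condition. It holds for models with bounded outputs when $p=\infty$ or $\mu$ is a probability. It also holds for any two HMMs when $p=1$ and $\mu\equiv1$.

Let $\mathcal H_k$ be the class of HMMs with $k$ states and arbitrary initial law, transition matrix and emission laws. For two HMMs $P,Q$, write
$$\mathrm{TV}_t=\frac12\sum_{|w|=t}|P(w)-Q(w)|,\qquad H_t^2=\sum_{|w|=t}\big(\sqrt{P(w)}-\sqrt{Q(w)}\big)^2 .$$
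Both quantities are nondecreasing in $t$. Let $\mathcal R_d$ be the class of $d$-dimensional recurrences in which $\alpha$ and $\beta$ have Euclidean norm at most one and each $A_y$ has operator norm at most one. We study two tasks.

* **Generation.** The learner sees $N$ independent strings of length $L$ from some $P\in\mathcal H_k$. It outputs a law on $\mathcal Y^n$. Its loss is the total variation distance to the length-$n$ law of $P$.
* **Regression.** The learner sees $N$ independent pairs $(w,f(w)+\xi)$ for some $f\in\mathcal R_d$. The length of $w$ is uniform on $\{0,\dots,L\}$, its letters are i.i.d. from a probability $\mu$, and $\xi$ is an independent standard normal variable. It outputs a function $\hat f$. Its loss is $R_n(\hat f-f)$ with $p=2$.

The minimax errors $\varepsilon_{\rm gen}$ and $\varepsilon_{\rm reg}$ are the infima of those $\varepsilon$ for which some learner has loss at most $\varepsilon$, with probability at least $0.9$, on every target.

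### 2.2 Reduction to an Iteration on Seminorms

Absorb the weights by replacing $A_y$ with $\mu(y)^{1/p}A_y$ when $p<\infty$. For a seminorm $F$ on row vectors in $\mathbb R^D$, define the seminorm
$$(\mathcal AF)(x)=\big\|\big(F(xA_y)\big)_{y\in\mathcal Y}\big\|_p .$$
Inequalities between seminorms are pointwise. The map $\mathcal A$ is monotone and positively homogeneous. By Minkowski's inequality, it is subadditive, also for convergent series. We write
$$F_t(x)=(\mathcal A^tF)(x)=\big\|\big(F(xA_w)\big)_{|w|=t}\big\|_p .$$
If $g(w)=\alpha A_w\beta$ and $F(x)=|x\beta|$, then $F_t(\alpha)=e_t(g)$. We call a norm $\|\cdot\|$ *stable* if $\mathcal A\|\cdot\|\le\|\cdot\|$.

An HMM with initial law $\nu$, transition matrix $T$ and emission laws $o_s$ satisfies $P(w)=\nu B_w\mathbf 1$, where $B_y=\mathrm{diag}(o_s(y))\,T$. For two HMMs we therefore have
$$P(w)-Q(w)=\alpha A_w\mathbf 1,\qquad \alpha=(\nu,-\nu'),\qquad A_y=B_y\oplus B'_y .\tag{1}$$
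The $A_y$ are nonnegative and their sum is stochastic. Hence $\|\cdot\|_1$ is stable for $p=1$.

## 3 The Grid Likelihood Algorithm

Ordinary maximum likelihood attains the optimal rates. We use a finite grid to keep its analysis short.

> **Algorithm 1.**
> 1. For generation, let $\mathcal Q$ consist of the HMMs in $\mathcal H_k$ whose initial law, transition rows and emission laws are each proportional to an integer vector with entries between $0$ and $2(k+\ell)LN$.
> 2. For regression, let $\mathcal Q$ consist of the recurrences in $\mathcal R_d$ whose parameters $\alpha,\beta,A_y$ lie in smallest nets of radius $1/((L+2)\sqrt N)$ of their unit balls.
> 3. Return a member of $\mathcal Q$ that maximizes the likelihood of the sample.

**Computation.** The grid is exponentially large in the number of parameters, so our claims concern samples and not running time. Theorems 1 and 2 apply equally to the output of any faster procedure with small population error on short strings.

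**Prior knowledge.** The algorithm needs the dimension of the model. It does not use $n$, and one fitted model satisfies the upper bound for all $n\ge L$ at once.

## 4 Error Bounds

Throughout, $c$ and $C$ are positive constants that depend only on the dimensions $D$, $d$ or $k$. In particular, they do not depend on the alphabet, on $p$, on $\mu$, or on the model parameters.

**Theorem 1.** *Let $g$ be a linear recurrence of dimension $D\ge2$ that satisfies Assumption 1. For all $n\ge L\ge D-1$,*
$$e_n(g)\le C\Big(\frac nL\Big)^{D-1}\max_{t\le L}e_t(g),\qquad R_n(g)\le C\Big(\frac nL\Big)^{D-1}R_L(g).$$
*If $L\ge2D-1$, the first inequality holds with $C=8D(72D^4)^{D-1}$.*

**Theorem 2.** *Let $P\in\mathcal H_k$, $Q\in\mathcal H_{k'}$ and $D=k+k'$. For all $n\ge L\ge D-1$,*
$$\mathrm{TV}_n\le C\Big(\frac nL\Big)^{D-1}\mathrm{TV}_L,\qquad \mathrm{TV}_n\le C\Big(\frac nL\Big)^{D-3/2}H_L .$$
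*For $k=k'\ge2$, neither exponent can be lowered.*

The quantity $H_L^2$ is at most the Kullback–Leibler divergence at length $L$. The second inequality thus converts excess cross-entropy on training strings into a guarantee at every length.

**Theorem 3.** *For $k\ge2$, $n\ge L\ge2k-1$ and $N\ge1$,*
$$c\min\Big\{1,\frac{(n/L)^{2k-3/2}}{\sqrt N}\Big\}\le\varepsilon_{\rm gen}\le C\Big(\frac nL\Big)^{2k-3/2}\sqrt{\frac{\ell\log(\ell LN)}N}.$$
*For $d\ge1$, $n\ge L\ge2d-1$ and $N\ge1$,*
$$c\min\Big\{1,\frac{(n/L)^{2d-1}}{\sqrt N}\Big\}\le\varepsilon_{\rm reg}\le C\Big(\frac nL\Big)^{2d-1}\sqrt{\frac{\ell\log(\ell LN)}N}.$$
*Algorithm 1 attains both upper bounds.*

For fixed dimension and alphabet and small $\varepsilon$, the two tasks therefore need $\tilde\Theta((n/L)^{4k-3}/\varepsilon^2)$ and $\tilde\Theta((n/L)^{4d-2}/\varepsilon^2)$ examples, respectively.

When both HMMs forget their past, the growth becomes linear beyond the forgetting time. No rank condition is needed for this either.

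**Corollary 4.** *In Theorem 2, suppose that all transition probabilities of both models are at least $\kappa>0$, and that $\mathrm{TV}_L\le\delta$ for some $\delta\in(0,1)$. Let $m=\max\{L,\lceil\kappa^{-1}\log(1/\delta)\rceil\}$. Then*
$$\mathrm{TV}_n\le C\,\frac nL\Big(\frac{\min\{n,m\}}L\Big)^{D-2}\delta .$$

**Remark 1 (Dependence on the dimension).** The function $g(w)=(1-e^{-|w|/n})^{D-1}$ is a sum of $D$ geometric sequences in $|w|$, so it has dimension $D$. It is at most $(L/n)^{D-1}$ up to length $L$ and at least $2^{1-D}$ at length $n$. The exponent in Theorem 1 is thus optimal for every $D$, and each extra dimension in the fitted model can cost another factor of $n/L$. We do not claim that the constant $C$ is optimal.

**Remark 2 (Training length).** Place mass $4^{1-k}\binom{2k-1}i$ at the point $i/(2k-1)$, once for the even and once for the odd $i\in\{0,\dots,2k-1\}$. This gives two probability measures with $k$ atoms each. Their moments agree up to order $2k-2$ and differ at order $2k-1$. The corresponding mixtures of i.i.d. coins lie in $\mathcal H_k$, and the moment sequences lie in $\mathcal R_k$. Below the length thresholds of Theorem 3, no amount of data drives the error to zero.

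**Remark 3 (Choice of distances).** One cannot put $H_n$ on the left side of Theorem 2. Let $Q$ be i.i.d. Bernoulli$(1/3)$, and let $P$ mix $Q$ with an i.i.d. Bernoulli$(2/3)$ source of weight $\delta$. For fixed $L$ we have $H_L=O(\delta)$. When $n$ is a large multiple of $\log(1/\delta)$, a majority of ones has probability at least $\delta/2$ under $P$ and at most $\delta^2$ under $Q$. Hence $H_n=\Omega(\sqrt\delta)$, and $H_n/H_L$ is exponential in $n$.

## 5 Analysis: Proof Sketch for Theorems 1–3

The upper bounds rest on the first proposition below and the lower bounds for HMMs on the second. Complete proofs of all results are in the appendix.

**Proposition 1 (Growth of seminorms).** *Let $D\ge2$, let $\|\cdot\|$ be a stable norm on $\mathbb R^D$, let $F$ be a seminorm, and let $n\ge1$.*

*(a) We have*
$$F_n\le Cn^{D-1}\sum_{j=0}^{D-1}F_j\qquad\text{and}\qquad F_n\le8D(18D^3n)^{D-1}\max_{j<2D}F_j .$$

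*(b) Suppose there are $h>0$, $K\ge1$ and a two-dimensional subspace $E$ such that*
$$F\ge h\|\cdot\|\ \text{ on }E,\qquad F_t\le F+Kh\sqrt t\,\|\cdot\|\ \text{ on }\mathbb R^D\text{ for all }t.\tag{2}$$
*Then $F_n\le C'n^{D-3/2}\sum_{j=0}^{D-2}F_j$, where $C'$ depends only on $D$ and $K$.*

**Proposition 2 (A hard pair).** *For each $k\ge2$ there is $\eta_0>0$ with the following property. For all $n\ge1$ and $\eta\in(0,\eta_0]$, there are binary HMMs $P,Q\in\mathcal H_k$ such that, for every $1\le L\le n$,*
$$\mathrm{TV}_n\ge c\eta,\qquad \mathrm{TV}_L\le C\eta(L/n)^{2k-1},\qquad H_L\le C\eta(L/n)^{2k-3/2}.$$

**Proof Sketch.**

*Step 1: Bounding the growth.* For a small $\gamma$, the seminorm $G=\sum_j\gamma^jF_j$ satisfies $\mathcal AG\le G/\gamma$. Alone, this permits exponential growth. We order the directions of $\mathbb R^D$ by the ratio of $G$ to the stable norm. Stability prevents a direction from amplifying its own error, so it can only receive error from earlier directions. There are $D-1$ such transfers, which gives $F_t\le C(t/\gamma)^{D-1}G$.

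*Step 2: Removing long strings.* The power of $1/\gamma$ in this bound does not increase with $t$. The terms of $G$ with $j\ge D$ can therefore be absorbed, which proves Proposition 1(a). Treating blocks of about $L/D$ letters as single letters replaces $n$ by $n/L$.

*Step 3: Gaining half a power.* Let $\chi$ measure the spread of the one-letter laws of the hidden states. From any state, $t$ letters are within $O(\chi\sqrt t)$ of a common i.i.d. law. A Hellinger-type seminorm also detects two directions at scale $\chi$. These facts give (2), and the first transfer costs $\sqrt t$ in place of $t$.

*Step 4: Passing to samples.* Maximum likelihood has Hellinger error $\tilde O(N^{-1/2})$ on the training distribution, and Theorems 1 and 2 carry this to length $n$. The lower bounds follow by testing between two models.

## 6 Conclusion and Open Questions

For HMMs and linear recurrences of fixed dimension, approximate agreement on short strings implies approximate agreement on long strings. The loss is a power of $n/L$, and we have determined that power in both the deterministic and the statistical setting.

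Several questions remain. The bounds in Theorem 3 differ by a logarithm and by their dependence on the alphabet size. We have not determined the minimax rate under a prescribed mixing time, or for stationary HMMs. It would also be useful to know which regularizers give an overparameterized learner the exponent of the true dimension.

# Appendix

| Notation | Meaning |
|---|---|
| $L,\ n,\ N$ | Training length, test length, sample size |
| $D$ | Dimension of the difference of the two models |
| $\mathcal A,\ F_t$ | One-step map on seminorms, and the iterate $\mathcal A^tF$ |
| $e_t,\ R_n$ | Error at length $t$, and its root mean square over $t\le n$ |
| $\mathrm{TV}_t,\ H_t$ | Total variation and Hellinger distances at length $t$ |

## A Proof of Proposition 1

*Step 1: A second norm.* Fix $\gamma\in(0,1/6]$. The seminorm $F$ is at most a multiple of $\|\cdot\|$, and by stability every $F_j$ is at most the same multiple. Hence $G_0=\sum_{j\ge0}\gamma^jF_j$ converges, and
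$$\mathcal AG_0\le\sum_{j\ge0}\gamma^jF_{j+1}\le G_0/\gamma .$$
For $\eta>0$, the function $G=G_0+\eta\|\cdot\|$ is a norm with $F\le G$ and $\mathcal AG\le G/\gamma$.

*Step 2: A chain of subspaces.* John's theorem [13] states that every norm on $\mathbb R^D$ is within a factor $\sqrt D$ of a Euclidean norm. Choose Euclidean norms $|\cdot|$ and $|\cdot|_G$ with
$$\|x\|\le|x|\le\sqrt D\,\|x\|,\qquad |x|_G\le G(x)\le\sqrt D\,|x|_G .$$
Let $v_1,\dots,v_D$ be orthonormal for $|\cdot|$ and orthogonal for $|\cdot|_G$. Order them so that $\sigma_i=|v_i|_G>0$ is nonincreasing, and put $W_j=\mathrm{span}(v_j,\dots,v_D)$. Writing $x=\sum_ix_iv_i$, we have
$$\|v_i\|\le1,\qquad |x_i|\le G(x)/\sigma_i,\qquad G\le D\sigma_j\|\cdot\|\ \text{ on }W_j.\tag{3}$$
Define
$$a_j(t)=\max\{F_t(x):x\in W_j,\ \|x\|\le1\},\qquad u_j(t)=a_j(t)/\sigma_j .$$
Then $a_1(t)\ge\dots\ge a_D(t)$ and $F_t(v_i)\le a_i(t)$. From (3) and $F\le G$ we obtain
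$$u_j(0)\le D,\qquad F_t\le\Big(\sum_{i=1}^Du_i(t)\Big)G.\tag{4}$$

*Step 3: The triangular recursion.* Fix $j$. For any $x$, the vector $x'=\sum_{i\ge j}x_iv_i$ lies in $W_j$ and satisfies $\|x'\|\le\|x\|+\sum_{i<j}|x_i|$. Therefore
$$\begin{aligned}
F_t(x)&\le a_j(t)\|x'\|+\sum_{i<j}a_i(t)|x_i|\\
&\le a_j(t)\|x\|+2\sum_{i<j}a_i(t)|x_i|\\
&\le a_j(t)\|x\|+2\Big(\sum_{i<j}u_i(t)\Big)G(x).
\end{aligned}$$
This inequality holds on all of $\mathbb R^D$, so we may apply $\mathcal A$ to it:
$$F_{t+1}\le a_j(t)\|\cdot\|+\frac2\gamma\Big(\sum_{i<j}u_i(t)\Big)G .$$
Restrict to $W_j$, use (3), and divide by $\sigma_j$. The result is
$$u_j(t+1)\le u_j(t)+\frac{2D}\gamma\sum_{i<j}u_i(t).\tag{5}$$

Now fix $t\ge1$. Put $S_j=\sum_{i\le j}\max_{s\le t}u_i(s)$ and $\Lambda=3Dt/\gamma$. By (4) and (5), we have $S_1\le D$ and $S_j\le D+\Lambda S_{j-1}$. Since $\Lambda\ge2$, it follows that $S_j+D\le\Lambda(S_{j-1}+D)$. Thus, for each $j$,
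$$F_t\le S_D\,G\le\Lambda^{D-j}(S_j+D)\,G.\tag{6}$$
Taking $j=1$ and letting $\eta\to0$ gives
$$F_t\le2D(3Dt/\gamma)^{D-1}G_0.\tag{7}$$

Suppose in addition that (2) holds. The plane $E$ meets the hyperplane $W_2$ in a nonzero vector, so (3) and $F\le G$ give $h\le D\sigma_2$. The second part of (2) then gives $u_2(s)\le D+KD\sqrt s$. Hence $S_2+D\le4KD\sqrt t$. Taking $j=2$ in (6) and letting $\eta\to0$ gives
$$F_t\le4KD\sqrt t\,(3Dt/\gamma)^{D-2}G_0.\tag{8}$$

*Step 4: Absorbing the tail.* Let $J\ge D$. For $j\ge J$ we have $j^{D-1}\le J^{D-1}e^{j-J}$. Since $e\gamma\le1/2$, inequality (7) implies
$$\sum_{j\ge J}\gamma^jF_j\le4D(3DJ)^{D-1}\gamma^{J-D+1}\,G_0 .$$
If the coefficient on the right is at most $1/2$, then $G_0\le2\sum_{j<J}\gamma^jF_j$. For $J=D$, this holds for a sufficiently small $\gamma$ depending only on $D$. For $J=2D$, it holds for $\gamma=1/(6D^2)$. Substituting these two bounds into (7) with $t=n$ proves the two claims in (a).

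Under (2), inequality (8) gives
$$\sum_{j\ge D-1}\gamma^jF_j\le4KD(3D)^{D-2}\Big(\sum_{j\ge D-1}j^{D-3/2}\gamma^{j-D+2}\Big)G_0 .$$
Every power of $\gamma$ on the right is at least one. The coefficient is therefore at most $1/2$ for some $\gamma$ depending only on $D$ and $K$. Then $G_0\le2\sum_{j\le D-2}F_j$, and (8) with $t=n$ proves (b). ∎

## B Proof of Theorem 1

*Step 1: Constructing a stable norm.* Absorb the weights as in Section 2.2, and let $F(x)=|x\beta|$. Restrict the state space to the span of the vectors $\alpha A_u$. Then take the quotient by the invariant subspace $\{x:xA_w\beta=0\text{ for all }w\}$. These operations do not change the function computed or increase the dimension.

We have $F_t(\alpha A_u)\le e_{t+|u|}(g)$. By Assumption 1, it follows that $\limsup_tF_t(x)^{1/t}\le1$ for every $x$. For $\rho>1$, the series
$$\|x\|=\sum_{t\ge0}\rho^{-t}F_t(x)$$
thus defines a norm, and $\mathcal A\|\cdot\|\le\rho\|\cdot\|$. This norm is stable for the matrices $A_y/\rho$. If the dimension is now below $D$, add coordinates on which $\alpha$, $\beta$ and all matrices vanish, and add any norm of those coordinates to $\|\cdot\|$. Stability is preserved.

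*Step 2: Blocking.* Let $b\ge1$ and $0\le r<b$. Apply Proposition 1(a) to the alphabet $\mathcal Y^b$, the matrices $A_w/\rho^b$ and the seminorm $F_r$. Its constants do not depend on $\rho$, so we may let $\rho\downarrow1$. Evaluating at $\alpha$ and writing $e_t=e_t(g)$, we get for $q\ge1$
$$e_{r+qb}\le Cq^{D-1}\sum_{j<D}e_{r+jb},\qquad e_{r+qb}\le8D(18D^3q)^{D-1}\max_{j<2D}e_{r+jb}.\tag{9}$$

Take $b=\lfloor(L+1)/D\rfloor\ge(L+1)/(2D)$. Every index in the first sum is then at most $L$. Each $t\le n$ has the form $r+qb$ with $q\le2Dn/L$, so
$$e_t\le C(n/L)^{D-1}\sum_{j<D}e_{r+jb}.$$
For $q=0$ this is trivial. The case $t=n$ gives the first inequality of the theorem.

For the second, square the last display, apply the Cauchy–Schwarz inequality, and sum over $t\le n$. Each residue $r$ occurs at most $n/b+1\le4D(n+1)/(L+1)$ times, and the indices $r+jb$ are distinct. This gives $R_n(g)^2\le C(n/L)^{2D-2}R_L(g)^2$.

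Finally, if $L\ge2D-1$, take $b=\lfloor(L+1)/(2D)\rfloor\ge L/(4D)$ in the second part of (9). Then $1\le q\le4Dn/L$, which yields the explicit constant. ∎

## C Proof of Theorem 2

The first inequality is Theorem 1 for $g=P-Q$ with $p=1$ and $\mu\equiv1$. Optimality of the exponents follows from Proposition 2. It remains to prove the second inequality. About the matrices in (1), we use only that they are nonnegative and have a stochastic sum.

*Step 1: Choosing the seminorm.* Let $p_s(y)=(A_y\mathbf 1)_s$ be the law of the next letter from state $s$, and let $r=D^{-1}\sum_sp_s$. Letters with $r(y)=0$ have $A_y=0$ and can be discarded. Define
$$F(x)=\Big(\sum_y\frac{(xA_y\mathbf 1)^2}{r(y)}\Big)^{1/2},\qquad \chi=\max_s\|p_s/r-1\|_{L^2(r)} .$$
Since $p_s\le Dr$, we have $\chi\le\sqrt D$. If $\chi=0$, both processes are i.i.d. with law $r$ and there is nothing to prove. Assume $\chi>0$. Each $p_s/r-1$ has mean zero under $r$, so
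$$F(x)^2=(x\mathbf 1)^2+\Big\|\sum_sx_s(p_s/r-1)\Big\|_{L^2(r)}^2 .$$
In particular,
$$|x\mathbf 1|\le F(x)\le|x\mathbf 1|+\chi\|x\|_1.\tag{10}$$

*Step 2: Verifying (2).* Let $\bar x$ be the uniform law on the $D$ states, and let $x^*$ be the point mass at a state attaining $\chi$. They span a plane $E$. For $x=a\bar x+b(x^*-\bar x)$, we have $F(x)^2=a^2+b^2\chi^2$ and $\|x\|_1\le3\max\{|a|,|b|\}$. Hence $F\ge h\|\cdot\|_1$ on $E$, with $h=\chi/(3\sqrt D)$.

Let $P_s^t$ be the law of $t$ letters started from state $s$. Given any past, the law of the next letter is a mixture of $p_1,\dots,p_D$. By convexity and the bound of Kullback–Leibler divergence by chi-square divergence, its divergence from $r$ is at most $\chi^2$. The chain rule and Pinsker's inequality give $\|P_s^t-r^{\otimes t}\|_1\le\chi\sqrt{2t}$. Consequently,
$$\sum_{|w|=t}|xA_w\mathbf 1|=\Big\|\sum_sx_sP_s^t\Big\|_1\le|x\mathbf 1|+\chi\sqrt{2t}\,\|x\|_1 .$$
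Apply $\mathcal A^t$ to the upper bound in (10). For $t\ge1$ we obtain
$$F_t(x)\le|x\mathbf 1|+(\sqrt{2t}+1)\chi\|x\|_1\le F(x)+3\chi\sqrt t\,\|x\|_1 .$$
Thus (2) holds with $K=9\sqrt D$. The lower bound in (10) and Proposition 1(b) yield
$$2\,\mathrm{TV}_n\le F_n(\alpha)\le Cn^{D-3/2}\sum_{j\le D-2}F_j(\alpha).\tag{11}$$

*Step 3: Comparing with the Hellinger distance.* Put $g=P-Q$ and $M=P+Q$. Since $p_s\le Dr$, we have $M(uy)\le D\,M(u)\,r(y)$. Also, $g^2\le2M(\sqrt P-\sqrt Q)^2$. Terms with $M(uy)=0$ have $g(uy)=0$ and are omitted below. By the Cauchy–Schwarz inequality and $\sum_{|u|=j}M(u)=2$,
$$\begin{aligned}
F_j(\alpha)&=\sum_{|u|=j}\Big(\sum_y\frac{g(uy)^2}{r(y)}\Big)^{1/2}\\
&\le\sum_{|u|=j}\sqrt{DM(u)}\,\Big(\sum_y\frac{g(uy)^2}{M(uy)}\Big)^{1/2}\le2\sqrt D\,H_{j+1}.
\end{aligned}$$
Together with (11), this gives $\mathrm{TV}_n\le Cn^{D-3/2}H_{D-1}$.

*Step 4: Blocking.* Let $b=\lfloor L/(D-1)\rfloor$ and $q=\lceil n/b\rceil\le4Dn/L$. The matrices $(A_w)_{|w|=b}$ are nonnegative and have a stochastic sum. Steps 1–3 therefore apply to the alphabet $\mathcal Y^b$, and
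$$\mathrm{TV}_n\le\mathrm{TV}_{qb}\le Cq^{D-3/2}H_{(D-1)b}\le C(n/L)^{D-3/2}H_L .\qquad∎$$

## D Proof of Proposition 2

*Step 1: Prescribing return probabilities.* Let $u(t)=\sum_{i=0}^{k-1}w_iz_i^t$, where $1=z_0>z_1>\dots>z_{k-1}>0$ and the $w_i$ are positive with sum one. We claim that $u(t)=T^t(0,0)$ for a stochastic matrix $T$ on $\{0,\dots,k-1\}$. Representations of this kind are classical [14], and we give a direct proof.

The function
$$\varphi(\zeta)=\sum_i\frac{w_i}{\zeta-z_i}=\sum_{t\ge0}u(t)\zeta^{-t-1}$$
is strictly decreasing between consecutive poles. It therefore has $k-1$ simple zeros $b_i\in(0,1)$. Partial fractions give
$$\frac1{\varphi(\zeta)}=\zeta-u(1)-\sum_{i=1}^{k-1}\frac{c_i}{\zeta-b_i},\qquad c_i=-\frac1{\varphi'(b_i)}>0 .$$
The left side vanishes at $\zeta=1$, so $u(1)+\sum_ic_i/(1-b_i)=1$. Set
$$T(0,0)=u(1),\qquad T(0,i)=\frac{c_i}{1-b_i},\qquad T(i,i)=b_i,\qquad T(i,0)=1-b_i,$$
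and let all other entries be zero. This matrix is stochastic. The Schur complement formula gives $(\zeta I-T)^{-1}(0,0)=\varphi(\zeta)$, which proves the claim.

*Step 2: The two models.* Put $m=2k-2$, $z=e^{-1/n}$ and $\eta_0=1/(m2^m)$. Define
$$u(t)=1-\eta\sum_{i\text{ even}}\binom mi(1-z^{it}),\qquad u'(t)=1-\eta\sum_{i\text{ odd}}\binom mi(1-z^{it}).$$
Both sequences have the form required in Step 1. Moreover,
$$u(t)-u'(t)=\eta(1-z^t)^m,\qquad \min\{u(1),u'(1)\}\ge1-\frac1{2n}.\tag{12}$$

Start each of the two chains at state $0$ at time zero, and observe times $1,2,\dots$. State $0$ emits a one with probability $\lambda=\theta/n$, where $\theta=3^{-m}/8$. All other states emit only zeros. This defines $P$ and $Q$.

For $S=\{t_1<\dots<t_j\}$ and $t_0=0$, the $P$-probability of seeing ones at all times in $S$ is $\lambda^jU(S)$, where $U(S)=\prod_iu(t_i-t_{i-1})$. Define $U'$ in the same way for $Q$. All factors lie in $[0,1]$, so (12) gives
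$$|U(S)-U'(S)|\le|S|\,\Delta_L\quad\text{for }S\subseteq\{1,\dots,L\},\qquad \Delta_L=\eta(L/n)^m.\tag{13}$$

*Step 3: Separation at length $n$.* Expand the probability of the all-zero string by inclusion–exclusion. For $t\ge n/2$ we have $1-z^t\ge1/3$. The terms with $|S|=1$ therefore differ in total by
$$\lambda\eta\sum_{t=1}^n(1-z^t)^m\ge\tfrac12\theta\eta\,3^{-m}=4\theta^2\eta .$$
By (13) with $L=n$, the remaining terms differ by at most
$$\eta\sum_{j\ge2}\binom nj j\lambda^j\le\eta\theta(e^\theta-1)\le2\theta^2\eta .$$
Hence $\mathrm{TV}_n\ge2\theta^2\eta$.

*Step 4: Closeness at length $L$.* Put $x=\lambda L\le1/2$, and let $w\in\{0,1\}^L$ contain $j$ ones. Inclusion–exclusion and (13) give
$$|P(w)-Q(w)|\le\sum_{i\ge0}\binom{L-j}i\lambda^{j+i}(j+i)\Delta_L\le\lambda^j(j+x)e^x\Delta_L .$$
By (12), the hidden chain stays at $0$ for $L$ steps with probability at least $1/2$. Thus $P(w)\ge\frac12\lambda^j(1-\lambda)^L\ge\lambda^j/4$. There are at most $L^j/j!$ strings with $j$ ones, so
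$$2\,\mathrm{TV}_L\le e^x\Delta_L\sum_{j\ge0}\frac{x^j(j+x)}{j!}=2xe^{2x}\Delta_L$$
and
$$H_L^2\le\sum_w\frac{(P(w)-Q(w))^2}{P(w)}\le4e^{2x}\Delta_L^2\sum_{j\ge0}\frac{x^j(j+x)^2}{j!}=4e^{3x}(x+4x^2)\Delta_L^2 .$$
Substituting $x=\theta L/n$ and $\Delta_L=\eta(L/n)^{2k-2}$ finishes the proof. ∎

## E Proof of Theorem 3

*Step 1: Likelihood on a finite family.* This step is standard. Let $P$ denote the law of one training example. Suppose that some $Q_0\in\mathcal Q$ has $\mathrm{KL}(P\|Q_0)\le1/N$, and let $Z_Q$ be the likelihood ratio of $Q$ to $P$ on the sample.

The variable $-\log Z_{Q_0}$ has mean at most one. Its negative part has mean at most $\mathbb EZ_{Q_0}\le1$, so its positive part has mean at most two. By Markov's inequality, $Z_{Q_0}\ge e^{-40}$ with probability at least $0.95$. For every $Q$,
$$\mathbb P(Z_Q\ge e^{-40})\le e^{20}\,\mathbb E\sqrt{Z_Q}\le\exp\big(20-NH^2(P,Q)/2\big).$$
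A union bound shows that, with probability at least $0.9$, the maximizer $\hat Q$ satisfies
$$H^2(P,\hat Q)\le\frac{40+2\log(20|\mathcal Q|)}N.\tag{14}$$

*Step 2: Upper bounds.* Both grids satisfy $\log|\mathcal Q|\le C\ell\log(\ell LN)$.

For generation, multiply each probability vector of the target by $2(k+\ell)LN$, round up, and normalize. Each entry shrinks by at most a factor $1+1/(2LN)$. The joint probability of a hidden path and its emissions has $2L$ factors. The rounded model therefore satisfies $Q_0(w)\ge e^{-1/N}P(w)$ for all $w\in\mathcal Y^L$. Now combine (14) with Theorem 2 for $D=2k$.

For regression, a telescoping sum gives a grid point within $N^{-1/2}$ of $f$ on all strings of length at most $L$. Its divergence from the target is at most $1/(2N)$. For $f,f'\in\mathcal R_d$, the squared Hellinger distance between the laws of one example is $2\,\mathbb E[1-e^{-(f(w)-f'(w))^2/8}]$. Since $|f-f'|\le2$,
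$$\tfrac18R_L(f-f')^2\le H^2\le\tfrac14R_L(f-f')^2.\tag{15}$$
Now combine (14) and (15) with Theorem 1 for $D=2d$.

*Step 3: Lower bounds.* We use Le Cam's two-point argument [15]. Suppose that the one-example laws of two targets satisfy $H\le1/(2\sqrt N)$. The laws of the two samples are then within total variation $\sqrt N H\le1/2$. A learner whose loss is below half the test distance between the targets, with probability $0.9$ on each, would force this total variation to be at least $0.8$. The minimax error is thus at least half the test distance.

For generation, apply this to the pair in Proposition 2 with
$$\eta=\min\{\eta_0,\ c(n/L)^{2k-3/2}/\sqrt N\}.$$

For regression, let $z=e^{-1/n}$ and define
$$f(w)=\eta\sum_{i\text{ even}}\binom{2d-1}iz^{i|w|},\qquad f'(w)=\eta\sum_{i\text{ odd}}\binom{2d-1}iz^{i|w|}.$$
If $\eta\le4^{1-d}$, both lie in $\mathcal R_d$: use diagonal matrices, and let the entries of $\alpha$ and $\beta$ be the square roots of the coefficients. Their difference is $\eta(1-z^{|w|})^{2d-1}$. Hence $R_L(f-f')\le\eta(L/n)^{2d-1}$ and $R_n(f-f')\ge c\eta$. By (15), we may take $\eta=\min\{4^{1-d},(n/L)^{2d-1}/\sqrt N\}$. ∎

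## F Proof of Corollary 4

For $n\le m$, the claim is Theorem 2. Let $n>m$ and $q=\lceil n/m\rceil$. Divide the first $qm$ letters into blocks $Z_1,\dots,Z_q$ of length $m$. Our choice of $m$ gives $(1-\kappa)^m\le\delta$.

*Step 1: Forgetting.* Given the letters of a block, the hidden chain inside it has transition kernels of the form
$$\frac{T(s,s')\psi(s')}{\sum_{s''}T(s,s'')\psi(s'')}\ \ge\ \kappa\,\frac{\psi(s')}{\sum_{s''}\psi(s'')},$$
where $\psi(s')$ is the probability of the remaining letters of the block from state $s'$. Each kernel contracts total variation by $1-\kappa$. Earlier blocks affect only the law of the state just before the block. Thus the conditional laws of $Z_j$ given $Z_1,\dots,Z_{j-1}$ and given $Z_{j-1}$ alone differ by at most $\delta$.

Let $\tilde P$ be the Markov chain of blocks with the same consecutive-pair marginals as $P$, and define $\tilde Q$ likewise. Coupling block by block gives $\mathrm{TV}(P,\tilde P)\le q\delta$ and $\mathrm{TV}(Q,\tilde Q)\le q\delta$.

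*Step 2: Comparing the block chains.* The unconditioned hidden chains also contract by $1-\kappa$ per step. For $j>3$, the law of $(Z_{j-1},Z_j)$ is therefore within $\delta$ of that of $(Z_2,Z_3)$ under either model. Hence each consecutive-pair marginal of $P$ is within $\mathrm{TV}_{3m}+2\delta$ of that of $Q$.

The expected total variation between two conditional laws is at most twice the total variation between the joint laws. A second block-by-block coupling gives $\mathrm{TV}(\tilde P,\tilde Q)\le2q(\mathrm{TV}_{3m}+2\delta)$. Adding the three bounds and applying Theorem 2 at length $3m$, we conclude that
$$\mathrm{TV}_n\le q\,(2\,\mathrm{TV}_{3m}+6\delta)\le C\,\frac nm\Big(\frac mL\Big)^{D-1}\delta=C\,\frac nL\Big(\frac mL\Big)^{D-2}\delta .\qquad∎$$
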